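# How Wide Must an Implicit Subgraph Neural Network Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit subgraph neural networks add one supernode per subgraph and read the embeddings of all $m$ subgraphs from a single equilibrium. The zero-one labeling trick instead makes a separate pass for each subgraph. We ask how wide the equilibrium must be to replace these passes. For labeled networks of width $w$ and depth $L$ on $n$-node weighted graphs, the answer is $\Theta(\min\{n,mwL\})$. We also classify all motif statistics of a subgraph: each needs width $\Theta(1)$, $\Theta(\min\{n,m\})$ or $\Theta(n)$, and the first class is already computed by pooling node embeddings. The lower bounds allow exact arithmetic, node identifiers, random features, global attention and any contraction factor. On unweighted graphs they lose only a factor logarithmic in the problem size and the condition number. On random graphs, even estimating the number of edges inside each of $n$ subgraphs to within $O(\sqrt n)$ needs nearly linear width. The main tool is an identity that expresses a well-posed equilibrium as a signed mixture of products of local functions, without unrolling it.

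## 1. Introduction

Many prediction tasks on graphs concern sets of nodes, such as the proteins in a biological process or the symptoms of a disease. The label of such a subgraph often depends on how its nodes are connected to one another, which pooled node embeddings need not reveal (Alsentzer et al., 2020).

Wang & Zhang (2022) address this with the zero-one labeling trick of Zhang et al. (2021), which marks the nodes of a subgraph before message passing. This recovers density and cut ratio, but it costs one pass per subgraph. Their cheaper max-zero-one variant marks the union of a batch of subgraphs.

Zhong et al. (2025) proposed the Implicit Subgraph Neural Network (`ISNN`). It builds a *hybrid graph* with one supernode per subgraph and solves one fixed-point equation on it. They show that the hybrid graph simulates max-zero-one labeling with one extra coordinate. The model has unbounded depth and a dedicated state for every subgraph, so one might hope that it also simulates the full labeling trick at small width.

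**Present work.** We show that it cannot, and we determine the width it needs. The obstruction is the uniqueness of the equilibrium. It persists even when every node can read every other node's state.

Existing lower bounds for graph networks charge for communication in every layer, so they become vacuous as depth grows. We work directly with the fixed-point equation. After a small random perturbation, its solution has a density built from local indicators and a Jacobian determinant whose rows are also local. This lets us apply multiparty discrepancy bounds at a cost that is linear in the dimension of the state and logarithmic in its conditioning.

Our contributions are the following.

- We prove that **simulating the labeling trick takes width $\Theta(\min\{n,mwL\})$**. Up to constants, one can do no better than storing every activation of every pass, or storing the graph (Theorem 3.11).
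- We give a **complete classification of motif statistics** by the width they require (Theorem 3.13).
- We prove an **average-case lower bound on approximation error** for counting the edges inside subgraphs (Theorem 3.14).

## 2. Related Work

**Graph Implicit Models:** Equilibrium models (Bai et al., 2019) were brought to graphs by Gu et al. (2020) and Liu et al. (2021), with conditions that make the fixed point unique. Liu et al. (2025) show that simple update maps can have complicated equilibria, and Liu (2026) studies set-valued expressivity with several equilibria. Our question is how large the state of a unique equilibrium must be.

**Width Lower Bounds:** Loukas (2020) bounds the product of depth and width for message passing. Sanford et al. (2023) prove related bounds for cycle detection by transformers, and Cui et al. (2026) do so for simulating the Weisfeiler–Lehman test. These bounds assume finite precision and weaken with depth. Applying them to an unrolled $\alpha$-contraction loses a factor of order $1/(1-\alpha)$ or more. Our bounds lose its logarithm on unweighted graphs and nothing on weighted graphs.

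**Communication and Certification:** Measuring an equilibrium by the dimension of its messages goes back to mechanism design (Mount & Reiter, 1974), where agents hold disjoint data. Edges are shared by two nodes, which leads to the number-on-forehead model. Drucker et al. (2014) used that model to bound deterministic triangle detection by broadcast. Crescenzi et al. (2019) deduced that certifying triangle-freeness takes $n/e^{O(\sqrt{\log n})}$ bits per node. The equilibrium of an always-correct network can be rounded to such a certificate. With random features, however, rounding yields an Arthur–Merlin protocol, to which these bounds do not apply. Lemma 3.7 avoids this problem.

**Techniques:** The determinant identity behind Lemma 3.7 is the one used in the Kac–Rice formula and by Parisi & Sourlas (1979). The discrepancy inequality is due to Babai et al. (1992), and Raz (2000) applied it to matrix products. We isolate patterns by interpolation and inclusion–exclusion, in the spirit of Curticapean et al. (2017). The link between trees and color refinement is due to Dvořák (2010) and Dell et al. (2018).

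## 3. Methodology

### 3.1. Preliminaries

**Notation:** An *input* consists of a symmetric matrix $A\in[0,1]^{n\times n}$ with zero diagonal and a membership matrix $B\in[0,1]^{n\times m}$. It is *unweighted* if all entries are 0 or 1. In that case column $i$ of $B$ indicates a subgraph $S_i$. General (*weighted*) inputs may have fractional memberships.

A *unit* is one of the $n$ nodes or $m$ supernodes. The *view* of node $v$ is row $v$ of $A$ and of $B$. The view of supernode $i$ is column $i$ of $B$. Norms are Euclidean, $\log$ has base 2, and $\iota=\sqrt{-1}$.

**Definition 3.1.** A *hybrid network* of width $d$ has a state $Z\in\mathbb R^{(n+m)\times d}$. Each unit $v$ has an update $f_v(Z)\in\mathbb R^d$, and each supernode $i$ has a readout $\phi_i(Z)\in\mathbb R$. These functions may read all of $Z$ and may depend arbitrarily on the unit's identity and view. They do not otherwise depend on the input.

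**Assumption 3.2 (well-posedness).** There is a *condition number* $K\ge2$ such that, on every input under consideration, the residual $r(Z)=Z-f(Z)$ satisfies

$$K^{-1}\|Z-Z'\|\le\|r(Z)-r(Z')\|\le K\|Z-Z'\|,\qquad \|r(0)\|\le K, \tag{1}$$

and $\phi$ is $K$-Lipschitz.

The image of $r$ is closed by (1) and open by invariance of domain, so $r$ is a bijection. The network outputs $\hat y=\phi(Z^*)$, where $Z^*=r^{-1}(0)$. We call $\beta=d\log(Knd)$ its *size*.

**Remark 3.3.** The residual of an $\alpha$-contraction is bi-Lipschitz with constants $1\pm\alpha$. The `ISNN` layer, with fixed node features and fixed subgraph-level edges, fits the definition once each unit also stores its degree-normalized state.

Finite computations fit as well. Suppose that in each stage every unit stores values that depend on its view and, in a Lipschitz way, on values stored earlier. The residual is then block triangular with identity diagonal blocks, so (1) follows by forward substitution. The width is the number of values stored per unit. We make products Lipschitz by clipping their arguments to the range of true values.

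**Definition 3.4.** A *task* assigns a target $y\in\mathbb R^m$ to each input. A randomized network is a distribution over hybrid networks with common $d$ and $K$. It has *accuracy* $\varepsilon$ on an input if $\|\hat y-y\|_\infty\le\varepsilon$ with probability at least $2/3$. A task *requires width* $\Omega(t)$ if, for constants $c,\varepsilon>0$, both of the following hold.

- **(W)** Accuracy $0$ on all weighted inputs implies $d\ge ct$, whatever $K$ is.
- **(U)** Accuracy $\varepsilon$ on all unweighted inputs implies $\beta\ge ct$.

Some dependence on $K$ in (U) is necessary, since one real number can encode a binary row of $A$.

**Labeling Trick:** A *labeled network* of width $w$ and depth $L$ consists of fixed node features $\xi_v\in\mathbb R$ and Lipschitz maps $\sigma_\ell:\mathbb R^{2w}\to\mathbb R^w$. For each subgraph $i$ separately, it computes

$$h_v^0=(B_{vi},\xi_v,0,\dots,0),\qquad h_v^\ell=\sigma_\ell\Big(h_v^{\ell-1},\sum_uA_{uv}h_u^{\ell-1}\Big),\qquad y_i=\sum_vB_{vi}\,(h_v^L)_w .$$

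**Motif Statistics:** A *pattern* $P=(H,M)$ is a simple graph $H$ with a set $M$ of marked vertices and no isolated unmarked vertex. Put

$$\hom_i(P)=\sum_{\psi:V(H)\to[n]}\ \prod_{ab\in E(H)}A_{\psi(a)\psi(b)}\prod_{a\in M}B_{\psi(a)i}.$$

A *motif statistic* is a task $y_i=\sum_Pc_P(n)\hom_i(P)$. The sum runs over finitely many non-isomorphic patterns, and each $c_P$ is a nonzero polynomial. By Möbius inversion (Lovász, 2012), this covers all counts of induced or non-induced copies of a fixed graph, with prescribed vertices inside or outside $S_i$.

### 3.2. Equilibria as Signed Mixtures

Let $x=(X,Y,W)$ consist of three independent random matrices with finite ranges. A function of $x$ *omits* a matrix if it does not depend on that matrix. A *cylinder product* is a function $g_1(Y,W)g_2(X,W)g_3(X,Y)$ with complex factors bounded by 1 in modulus. Products of cylinder products are cylinder products. Define

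$$\operatorname{disc}(F)=\sup\{|\mathbb E[F(x)g(x)]| : g\text{ a cylinder product}\}.$$

**Definition 3.5.** A *$(D,K)$-system* consists of a residual $\rho(\cdot\,;x):\mathbb R^D\to\mathbb R^D$ and a vector readout $\phi(\cdot\,;x)$ satisfying Assumption 3.2 for every $x$. Each coordinate $\rho_j$ must omit one of the three matrices, and $\phi$ as a whole must omit one. The output is $\phi(\rho^{-1}(0))$.

We first remove the units whose views do not vary.

**Lemma 3.6.** *Suppose the input of a hybrid network is a function of $x$, every view omits a matrix, and all supernodes omit the same one. If only $a$ units have non-constant views, the network has the same output as an $(ad,K^4)$-system.*

*Proof.* List these $a$ units first. Let $r^\circ$ be the residual at one fixed value of $x$, and set $Z(z)=(r^\circ)^{-1}(z,0)$ for $z\in\mathbb R^{ad}$. This map is $K$-bi-Lipschitz and does not depend on $x$.

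The other units have constant views, so for every $x$ we can write $r(Z(z);x)=(\rho(z;x),0)$. Hence $\rho$ is $K^2$-bi-Lipschitz, and each of its coordinates depends on a single view. Also $\|\rho(0)\|\le K+K\|Z(0)\|\le K+K^3\le K^4$. Take $\phi(Z(z))$ as the readout. ∎

For $0<\eta\le1$, let $u$ be uniform on the centered cube of side $\eta/\sqrt D$, independently of $x$. The *perturbed equilibrium* is $z_\eta=\rho^{-1}(u)$. Its readout is within $K^2\eta$ of the system's output.

**Lemma 3.7.** *Consider a $(D,K)$-system. Let $\gamma(z;x)$ be Borel in $z$, be bounded by 1 in modulus, and omit one matrix. For every function $F$,*

$$\big|\mathbb E[F(x)\,\gamma(z_\eta;x)]\big|\le(KD/\eta)^{10D}\operatorname{disc}(F).$$

*Proof.* Put $a=\eta/\sqrt D$. Since $\|z_\eta\|\le K\|u-\rho(0)\|\le2K^2$, the point $z_\eta$ lies in $\Omega=[-2K^2,2K^2]^D$. Define

$$I_\gamma(x)=a^{-D}\int_\Omega\gamma(z;x)\prod_{j=1}^D\mathbf 1\big[|\rho_j(z;x)|\le a/2\big]\,\det\nabla\rho(z;x)\,dz .$$

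A bi-Lipschitz map has a nonsingular derivative almost everywhere. Wherever it does, the sign of the determinant is the local degree. For a homeomorphism of $\mathbb R^D$ this degree is a constant $\operatorname{sg}(x)\in\{\pm1\}$. The change of variables $u=\rho(z)$ therefore gives $I_\gamma(x)=\operatorname{sg}(x)\,\mathbb E_u\gamma(z_\eta;x)$. In particular $I_1(x)=\operatorname{sg}(x)$, so

$$\mathbb E_u\gamma(z_\eta;x)=I_\gamma(x)\,I_1(x). \tag{2}$$

Expand the determinant as $\sum_\pi\operatorname{sgn}(\pi)\prod_j\partial_{\pi(j)}\rho_j$, setting partial derivatives to zero where they do not exist. Each partial derivative is bounded by $K$ and omits the same matrix as $\rho_j$. For fixed $z$ and $\pi$, the integrand is thus $K^D$ times a cylinder product.

It follows that $I_\gamma$ and $I_1$ are mixtures of cylinder products, each of total mass at most

$$a^{-D}(4K^2)^D\,D!\,K^D\le(4K^3D^{3/2}/\eta)^D\le(KD/\eta)^{5D}.$$

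Multiply the two mixtures in (2) and apply the definition of $\operatorname{disc}$. ∎

### 3.3. Reduction from Matrix Traces

**Lemma 3.8** (Babai et al., 1992). *Let $T$ be a real trilinear form, and let $X',Y'$ be independent copies of $X,Y$. Then*

$$\operatorname{disc}(e^{\iota T})^4\le\mathbb E_{X,X',Y,Y'}\big|\mathbb E_W\,e^{\iota T(X-X',\,Y-Y',\,W)}\big|.$$

*Proof.* Cauchy–Schwarz over $(Y,W)$ removes $g_1$ and duplicates $X$. A second application, over $(X,X',W)$, removes the copies of $g_2$ and duplicates $Y$. The four remaining copies of $g_3$ do not depend on $W$ and are bounded by 1. ∎

Let $q$ be prime, let $X,Y,W$ be uniform on $\{0,\dots,q-1\}^{s\times s}$, and put $F_q=e^{-2\pi\iota\operatorname{tr}(XYW)/q}$. The right side of Lemma 3.8 is then $\Pr[XY\equiv0\bmod q]$.

A matrix of rank at most $s/3$ over $\mathbb F_q$ factors through dimension $\lfloor s/3\rfloor$, so there are at most $q^{2s^2/3}$ such matrices. For any other $Y$, the product $XY$ vanishes with probability at most $q^{-s^2/3}$. Hence $\Pr[XY\equiv0]\le2q^{-s^2/3}$, and

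$$\operatorname{disc}(F_q)\le2q^{-s^2/12}. \tag{3}$$

**Definition 3.9.** A task *encodes traces of order* $s\le n$ if, for a constant $C\ge1$, there are at most $C$ maps from triples $X,Y,W\in[0,1]^{s\times s}$ to inputs with the following properties.

1. Binary triples give unweighted inputs.
2. Under each map, every view omits a matrix and at most $Cs$ views are non-constant. One matrix is omitted by all supernodes under all the maps.
3. Let $y^{(j)}$ be the target on the $j$-th input. There are coefficients $|a_j|\le C$ and a set $I$ of supernodes such that, for $i\in I$, the sum $t_i=\sum_ja_jy_i^{(j)}$ is a trilinear form with integer coefficients, and $\sum_{i\in I}t_i=\operatorname{tr}(XYW)$.

**Proposition 3.10.** *A task that encodes traces of order $s$ requires width $\Omega(s)$, with constants depending only on $C$.*

*Proof.* We may assume $s\ge8$. Fix a prime $q$ and apply the maps to $(X,Y,W)/(q-1)$, with $X,Y,W$ as in (3). Suppose a network has accuracy $\varepsilon_q=1/(8C^2(q-1)^3)$ on all resulting inputs.

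Run $O(\log 2C)$ independent copies of the network on each input. Then, for every $x$, with probability at least $2/3$ a strict majority of the copies on every input is accurate.

Decode as follows. Take coordinatewise medians over the copies, form the combinations in property 3, multiply by $(q-1)^3$, round to integers, and sum over $I$. On the event above this returns $\operatorname{tr}(XYW)$. It does so even if every output is moved by a further $\varepsilon_q$, because the error before rounding is at most $1/4$.

By Lemma 3.6, the copies together form a $(D,K_1)$-system with $D=O(sd)$ and $K_1=O(K^4)$. Let $\eta=\varepsilon_q/K_1^2$. Let $N(z;x)$ be the integer decoded from the readout at $z$, and put $\gamma=e^{2\pi\iota N/q}$.

We have $F_q(x)\gamma(z_\eta;x)=1$ with probability at least $2/3$. So for some fixed choice of the copies, the mean of this product has real part at least $1/3$. Lemma 3.7 and (3) give

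$$\tfrac13\le(K_1^3D/\varepsilon_q)^{10D}\cdot2q^{-s^2/12}.$$

Taking logarithms yields $d\log(Kqsd)\ge c\,s\log q$. The case $q=2$ is (U). An exact network satisfies this for every prime $q$, and letting $q\to\infty$ gives (W). ∎

### 3.4. Width Analysis

We can now answer the opening question.

**Theorem 3.11.** *Let $n\ge3$, $m\ge1$ and $w,L\ge4$. Every labeled network of width $w$ and depth $L$ is simulated exactly, on all $m$ subgraphs, by a hybrid network of width $\min\{n,mwL\}$. Some labeled network of width $w$ and depth $L$ requires width $\Omega(\min\{n,mwL\})$, with absolute constants.*

*Proof.* For the upper bound we use Remark 3.3. Either node $v$ stores $h_v^1,\dots,h_v^L$ for every subgraph, or it stores its row of $A$ and each supernode evaluates the labeled network in its readout.

For the lower bound, put $k=(w-3)\lfloor L/4\rfloor\ge wL/32$ and $s=\min\{\lfloor n/3\rfloor,mk\}$. Choose disjoint node sets $U_1,U_2,U_3$ of size $s$. Partition $U_1$ into possibly empty sets $S_1,\dots,S_m$ of size at most $k$. Give the nodes within each $S_i$ distinct features $\xi_v\in[k]$, and give all other nodes the feature 0.

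The labeled network reserves two coordinates for $B_{vi}$ and $\xi_v$ and uses its last coordinate as an accumulator. In each block of four layers, each of the other $w-3$ channels handles a new value $j\in[k]$:

- The first layer writes $\chi_j(v)=\max\{0,B_{vi}-|\xi_v-j|\}$. This indicates the node of $S_i$ with feature $j$, if there is one.
- The second and third layers multiply the channel by $A$.
- The fourth layer adds $\min\{n^2\chi_j(v),(A^3\chi_j)_v\}$ to the accumulator.

Any remaining layers leave the state unchanged. For these subgraphs the output is $y_i=\sum_{v\in S_i}(A^3)_{vv}$.

Place $X,Y,W$ on the blocks $U_1\times U_2$, $U_2\times U_3$ and $U_3\times U_1$ of $A$, extend symmetrically, and set all other entries to zero. Each node omits a matrix, supernodes have constant views, and only $3s$ views vary. Finally, $y_i/2=\sum_{v\in S_i}(XYW)_{vv}$. The task therefore encodes traces of order $s$, and Proposition 3.10 applies. ∎

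**Remark 3.12.** Well-posedness cannot be dropped. Using one coordinate as a step counter, an iteration of width $w+1$ can run the $m$ labeled passes one after another, save each result at its supernode, and then stop changing. Started from zero, it reaches a fixed point with the correct outputs. Making that fixed point unique in the sense of (1) raises the necessary width to order $\min\{n,mwL\}$.

The next theorem identifies which subgraph properties incur such a cost.

**Theorem 3.13.** *Fix a motif statistic, and let $n$ be sufficiently large. Define $t$ by the following table.*

| Patterns of the statistic | $t$ | Examples |
|---|---|---|
| All are forests with at most one marked vertex per component | $1$ | size, sum of degrees |
| All are forests, and some component has at least two marked vertices | $\min\{n,m\}$ | internal edges, cut size |
| Some pattern contains a cycle | $n$ | internal triangles |

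*The statistic requires width $\Omega(t)$. It is computed exactly by a deterministic hybrid network of width $O(t)$ with $K=(nm)^{O(1)}$. All constants depend only on the statistic.*

Our last theorem needs neither worst-case inputs nor exact answers. Let $e(S)$ be the number of edges inside $S$.

**Theorem 3.14.** *There is an absolute constant $c>0$ with the following property. Let the graph be drawn from $G(n,1/2)$, and let $S_1,\dots,S_m$ be independent uniformly random node sets. Put $s=\min\{\lfloor n/2\rfloor,m\}$ and fix a set $I$ of $s$ supernodes. For every randomized hybrid network of size $\beta\le cs$, with probability at least $1-e^{-s}$,*

$$\frac1s\sum_{i\in I}\big(\hat y_i-e(S_i)\big)^2\ \ge\ \frac{c\,s^2}{\beta}.$$

Theorems 3.13 and 3.14 are proved in the Appendix.

## 4. Consequences

**Comparison with Pooling:** The statistics in the first row of Theorem 3.13 are polynomials in sums of unlabeled node embeddings, taken over the subgraph or over the whole graph. So on weighted inputs, a hybrid network of width $o(\min\{n,m\})$ computes no motif statistic that pooling cannot.

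There is a similar statement for approximation. In the setting of Theorem 3.14, $e(S_i)$ differs from

$$\sum_{u<v}(A_{uv}-\tfrac12)(B_{ui}-\tfrac12)(B_{vi}-\tfrac12)$$

by a polynomial in $|S_i|$, the degree sum of $S_i$ and the total number of edges. Pooling therefore achieves mean squared error $\binom n2/64$. When $m\ge n/2$, a hybrid network of size $\beta\le cs$ improves on this by a factor of at most $O(\beta)$. Root mean squared error $O(\sqrt n)$ requires $\beta=\Omega(n)$.

**Label-Aware Edges:** `ISNN` inserts edges between supernodes using labels and pretrained embeddings. There are at most $m^{2k}$ ways to choose up to $k$ such edges. Suppose each choice gives a network of size $\beta\le cs$, and $k\le s/(4\ln m)$. By a union bound, the conclusion of Theorem 3.14 holds for all choices at once with probability at least $1-e^{-s/2}$. This covers every selection rule, including one that knows the answers.

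## 5. Conclusion

In the worst case, a well-posed equilibrium on the hybrid graph cannot reuse its state across subgraphs or across layers. We determined the resulting width for the labeling trick and for every motif statistic.

The results have limits. The hard graphs are dense, and the upper bounds use unit identities and global readouts. On unweighted graphs, Theorem 3.13 leaves a logarithmic gap. We do not know whether the dependence on $\beta$ in Theorem 3.14 is optimal. The discontinuous nearest-neighbor edges that `ISNN` adds at test time are covered only within the edge budget of Section 4.

## A. Proof of Theorem 3.13

**Upper bounds.** Width $n$ suffices for every statistic, because the nodes can store $A$. For a rooted tree component of a pattern, compute from the leaves upward

$$G_a(v)=B_{vi}^{\mathbf 1[a\in M]}\prod_{a'\text{ child of }a}\ \sum_uA_{uv}G_{a'}(u).$$

The count for that component is $\sum_vG_{\rm root}(v)$, and $\hom_i$ is the product over components. Doing this for every $i$ takes width $O(m)$.

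Now suppose each component has at most one marked vertex. Use it as the root and move the factor $B_{vi}$ into the readout. The stored values no longer depend on $i$, so width $O(1)$ suffices. In every case there are $O(1)$ stages with polynomial Lipschitz constants, which gives $K=(nm)^{O(1)}$.

**Lower bounds.** The first row is trivial. For the other two we verify Definition 3.9.

Let $P^+$ denote $H$ together with an apex joined to $M$. In the third row, choose a pattern $P=(H,M)$ of the statistic and a cycle $\Gamma$ in $H$. In the second row, choose $P$ and a cycle $\Gamma$ of $P^+$ through the apex. Let $k$ be the largest number of vertices in any pattern of the statistic. Put $s=\lfloor n/k^2\rfloor$ in the third row and $s=\min\{\lfloor n/k^2\rfloor,m\}$ in the second.

*Step 1: placing the trace.* Replace each vertex $a$ of $P^+$ by a class $U_a$, of size $s$ if $a\in\Gamma$ and of size 1 otherwise. The apex class $I$ consists of supernodes, and the other classes consist of nodes.

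Each edge of $P^+$ receives a block of weights. Three consecutive edges of $\Gamma$ receive $X,Y,W$, oriented along the cycle. The other edges of $\Gamma$ receive identity matrices, and edges outside $\Gamma$ receive all-ones blocks. All remaining weights are zero. Every class meets at most two edges of $\Gamma$, so it omits one of the three matrices.

For $i\in I$, choose one node from each $U_a$ with $a\in V(H)$, place the apex at $i$, and multiply the weights along the edges of $P^+$. Let $t_i$ be the sum of these products over all choices. Each $t_i$ is trilinear with integer coefficients, and $\sum_{i\in I}t_i=\operatorname{tr}(XYW)$.

*Step 2: the inputs.* For $\lambda\in\{0,\dots,k\}^{V(H)}$ and $J\subseteq E(P^+)$, replace every node of $U_a$ by $\lambda_a$ twins and set the blocks of edges outside $J$ to zero. This uses at most $k^2s\le n$ nodes. Pad with empty subgraphs and with isolated nodes that belong to no subgraph. Padding nodes contribute to no count, since every vertex of a pattern is marked or lies on an edge. We obtain a constant number of maps satisfying properties 1 and 2.

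*Step 3: isolating $P$.* Let $P'=(H',M')$ be any pattern of the statistic, and let $i\in I$. On the input $(\lambda,J)$,

$$\hom_i(P')=\sum_{\psi}\operatorname{wt}_i(\psi)\ \mathbf 1\big[\chi(E(P'^+))\subseteq J\big]\prod_{a'\in V(H')}\lambda_{\chi(a')}.$$

Here $\psi$ ranges over maps from $V(H')$ to the nodes of Step 1, and $\operatorname{wt}_i(\psi)$ is its weight there. The map $\chi$ sends $a'$ to the class of $\psi(a')$ and sends apex to apex. Whenever the weight is nonzero, $\chi$ is a homomorphism from $P'^+$ to $P^+$.

This expression has degree at most $k$ in each $\lambda_a$. Interpolation on the grid extracts the coefficient of $\prod_a\lambda_a$, which keeps exactly the terms where $\chi$ is bijective on vertices. Summing over $J$ with signs $(-1)^{|E(P^+)\setminus J|}$ keeps exactly those where $\chi$ is also surjective on edges. Such a $\chi$ is an isomorphism of patterns.

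Hence a fixed linear combination of the targets equals $c_P(n)\,|\operatorname{Aut}P|\,t_i$. For large $n$, $|c_P(n)|$ is bounded away from zero, so dividing gives property 3. Proposition 3.10 completes the proof. ∎

## B. Proof of Theorem 3.14

Since $1\le\beta\le cs$, we may assume that $s$ exceeds any given constant. Call a random vector or matrix *lazy* if its entries are independent differences of two independent fair bits. For a lazy vector $\zeta\in\mathbb R^s$ and an $s\times s$ matrix $M$, put

$$\Psi(M)=\mathbb E_\zeta\prod_{u=1}^s\big|\cos\big((M\zeta)_u/2\big)\big|.$$

We use two known facts, with absolute constants $c_0,C>0$.

- **Small balls** (Rudelson & Vershynin, 2013, Corollary 2.4). If $\Pi$ is an orthogonal projection of rank $r$, then $\Pr[\|\Pi\zeta-a\|\le\sqrt r/3]\le2e^{-c_0r}$ for every $a$.
- **Sudakov's inequality** (Vershynin, 2018, Section 7.4). The set $\{Mz:\|z\|\le\sqrt s\}$ has Gaussian width at most $\sqrt s\|M\|_F$. It is therefore covered by at most $\exp(Cs\|M\|_F^2/R^2)$ balls of radius $R$.

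**Lemma B.1.** *There is $c_1\in(0,1)$ such that, for large $s$, a lazy $s\times s$ matrix $\tilde X$ has the following property with probability at least $1-e^{-c_1s^2}$:*

$$\Psi(t\tilde X)\le3e^{-c_1t^2s^2}\qquad\text{for all }|t|\le c_1/\sqrt s .$$

*Proof.* *Step 1: many large singular values.* Call one of the first $\lceil s/2\rceil$ rows *bad* if it lies within $\sqrt s/5$ of the span of the earlier rows. By the small-ball bound, each is bad with conditional probability at most $2e^{-c_0s/2}$. So at least $s/4$ of them are bad with probability at most $2^s(2e^{-c_0s/2})^{s/4}=e^{-\Omega(s^2)}$.

Outside this event, $r\ge s/4$ of these rows are not bad. Their Gram matrix divided by $s$ has determinant at least $25^{-r}$ and trace at most $r$. If more than half of its eigenvalues were below $70^{-2}$, the inequality $\lambda\le e^\lambda$ would bound the determinant by $(e/70)^r<25^{-r}$. Thus $\tilde X$ has at least $s/8$ singular values of size at least $\sqrt s/70$.

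Fix such an $\tilde X$. Projecting onto the corresponding singular vectors and using the small-ball bound again gives

$$\Pr_\zeta\big[\|\tilde X\zeta-a\|\le s/600\big]\le2e^{-c_0s/8}\qquad\text{for every }a. \tag{4}$$

*Step 2: few nearby lattice points.* Let $0<|t|\le c_1/\sqrt s$, so that $\|t\tilde X\|_F\le c_1\sqrt s$. Let $\delta\ge c_1$ be a small constant. The possible values of $t\tilde X\zeta$ are covered by at most $\exp(Cc_1^2s/\delta^2)$ balls of radius $\delta\sqrt s$. Every point of $2\pi\mathbb Z^s$ within $|t|s/600$ of a possible value lies in one of the concentric balls of twice that radius.

Two lattice points in the same enlarged ball differ by $2\pi z$, where $z\in\mathbb Z^s$ and $\|z\|_1\le\|z\|^2\le\delta^2s$. There are at most $\binom{2s+\lfloor\delta^2s\rfloor}{\lfloor\delta^2s\rfloor}$ such $z$. Choosing first $\delta$ and then $c_1$ small leaves at most $e^{c_0s/16}$ lattice points in total. By (4) and a union bound,

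$$\Pr_\zeta\big[\operatorname{dist}(t\tilde X\zeta,2\pi\mathbb Z^s)\le|t|s/600\big]\le2e^{-c_0s/16}.$$

*Step 3.* Since $|\cos(z/2)|\le\exp(-\operatorname{dist}(z,2\pi\mathbb Z)^2/8)$, we obtain

$$\Psi(t\tilde X)\le\exp\big(-t^2s^2/(8\cdot600^2)\big)+2e^{-c_0s/16}.$$

As $t^2s^2\le s$, the claim follows after decreasing $c_1$. ∎

*Proof of Theorem 3.14.* Fix the network's randomness and two disjoint node sets $U,V$ of size $s$. Put $X=A[U,V]$, $Y=B[V,I]$ and $W=B[U,I]^\top$, and condition on all other entries of the input. For $i\in I$,

$$e(S_i)=(WXY)_{ii}+e_i'(Y,W)$$

for some function $e_i'$. Nodes in $U$ omit $Y$, nodes in $V$ omit $W$, and supernodes omit $X$. Only $3s$ views vary, so Lemma 3.6 gives a $(3sd,K^4)$-system.

Take $\eta=K^{-8}$, and let $\Delta\in\mathbb R^I$ be the error vector at the perturbed equilibrium. It is within distance 1 of the true error vector. For $\theta\in\mathbb R^I$, apply Lemma 3.7 with

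$$\gamma=\exp\Big(\iota\sum_i\theta_i(\phi_i-e_i')\Big),\qquad F_\theta=\exp\Big(-\iota\sum_i\theta_i(WXY)_{ii}\Big).$$

For an absolute constant $C_0$, this gives

$$|\mathbb E\,e^{\iota\langle\theta,\Delta\rangle}|\le e^{C_0s\beta}\operatorname{disc}(F_\theta). \tag{5}$$

The entries of $W$ are fair bits, and the columns of $Y-Y'$ are independent lazy vectors. With $\tilde X=X-X'$, Lemma 3.8 therefore gives

$$\operatorname{disc}(F_\theta)^4\le\mathbb E_{\tilde X}\prod_{i\in I}\Psi(\theta_i\tilde X).$$

Now let $\theta=g/\tau$, where $g$ is a standard Gaussian vector, $\tau^2=c_2s^2/\beta$, and $c_2$ is chosen below. Fix an absolute constant $a\in(0,1)$ with $4\Pr[|g_1|\notin[a,1/a]]\le e^{-4}$. By a union bound, with probability at least $1-e^{-2s}$, at least $s/2$ coordinates satisfy $|g_i|\in[a,1/a]$. Call such $\theta$ *typical*.

If $c$ is small relative to $c_2$, then $\beta\le cs$ implies $1/(a\tau)\le c_1/\sqrt s$. For typical $\theta$ and small $c_2$, Lemma B.1 and the bound $\Psi\le1$ then give

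$$\operatorname{disc}(F_\theta)^4\le e^{-c_1s^2}+\big(3e^{-c_1a^2\beta/c_2}\big)^{s/2}.$$

Choose $c_2$ and then $c$ so that the right side is at most $e^{-4(C_0+2)s\beta}$. By (5), $|\mathbb E\,e^{\iota\langle\theta,\Delta\rangle}|\le e^{-2s}$ for typical $\theta$. For all other $\theta$ it is at most 1. Averaging over $\theta$ yields

$$\mathbb E\exp\big(-\|\Delta\|^2/(2\tau^2)\big)\le2e^{-2s}.$$

Markov's inequality gives $\Pr[\|\Delta\|^2\le s\tau^2]\le2e^{-3s/2}\le e^{-s}$. Outside this event, the true error vector has norm at least $\tau\sqrt s-1\ge\tau\sqrt s/2$. Its mean square is therefore at least $c_2s^2/(4\beta)$, and taking $c\le c_2/4$ finishes the proof. ∎
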